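# The Minimax Risk of Estimation after Selection, with Exact Limits for the Selected Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ independent populations are sampled, the $m$ with the largest values of a statistic are selected, and their parameters are estimated from the same data. For essentially any model and any loss, we show that the minimax risk lies between $e^{-1}\rho(m/k)$ and $2\rho(m/k)$, where $\rho$ is a maximal Bayes risk for a single truncated population. Both constants can be replaced by ones that tend to $1$ as $m$ grows. For every location family with increasing hazard rate, the minimax mean squared error is then found up to absolute constants, together with an explicit estimator attaining it. For any error density, the risk can stay bounded in $k$ only if the upper tail decays doubly exponentially. Exponential lifetimes, on the logarithmic scale, lie on this boundary. For every sample size and every bowl-shaped scale invariant loss, the minimax risk for the selected hazard rate converges, as $k\to\infty$, to the minimax risk based on exactly one lifetime.

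## 1 Introduction

A buyer who tests components from several suppliers and chooses the most durable will also want to know how often the chosen component fails. The test data are a biased guide, since good luck helped the winner to win. The same difficulty arises for the best treatment in a trial and for the best varieties in a breeding programme. The basic question in estimation after selection is how much accuracy is unavoidably lost in this way.

Let $\Pi_1,\ldots,\Pi_k$ be independent exponential populations with hazard rates $\sigma_1,\ldots,\sigma_k$, and let $Y_i$ be the sum of $n$ lifetimes from $\Pi_i$. The natural rule selects the index $J$ of the largest sum, and the quantity to be estimated is $\sigma_J$.

We treat this as a case of a general problem. The sample $X_i$ from $\Pi_i$ has distribution $P_{\theta_i}$, $\theta_i\in\Theta$, and receives a real score $S_i=s(X_i)$. The $m$ populations with the largest scores are selected, where $1\le m<k$. For a loss function $L\ge0$, the minimax risk is
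$$R_{k,m}=\inf_{\delta}\sup_{\underline\theta\in\Theta^k}E_{\underline\theta}\Big[\frac1m\sum_{i\text{ selected}}L(\theta_i,\delta_i)\Big]. \tag{1.1}$$
Estimators may use all $k$ samples and may be randomized.

The problem has mostly been studied one family and one loss at a time. Sackrowitz and Samuel-Cahn [15] estimated the selected exponential mean from one observation per population, using the difference of the two largest observations. Selected gamma scale parameters were considered by Vellaisamy and Sharma [19], Vellaisamy [18] and Misra et al. [14]. The closest general result is due to Sackrowitz and Samuel-Cahn [16]. They used independent priors to obtain a sufficient condition for minimaxity, which applies when selection does not raise the minimax risk above that of a single population. Jha et al. [8, 9] studied the selected hazard rate under quadratic and entropy losses. In [9], the condition of [16] is used to assert that $(n-1)/Y_J$ is minimax, with the risk of the one-population problem. The assertion places no restriction on $k$, although the calculation is made for $k=2$.

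A second line of work conditions on the selection. It includes Cohen and Sackrowitz [3], Fithian et al. [6], Lee et al. [11] and Andrews et al. [1]. Optimality there is relative to procedures that are conditionally unbiased or conditionally valid. Recently, Zrnic and Fithian [21] and Shi and Barber [17] constructed unconditional intervals for the winner that adapt to the number of serious competitors. To our knowledge, the dependence of (1.1) on $k$ has not been determined for general families.

Our main result, Theorem 2.1, reduces (1.1) to a problem about one population, up to universal constants. For a location family with increasing hazard rate, variance $\tau^2$ and upper quantile function $q$, it leads to the following formula under squared error:
$$R_{k,1}\asymp \tau^2+\sup_{1/(2k)\le p\le 1/2}\big(q(p^2)-q(p)\big)^2 .$$
Thus the unavoidable error is the amount by which the selection bias can grow when the number of competitors is squared. Throughout, $\asymp$ denotes equality up to positive constants, which are absolute unless stated otherwise.

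The general reduction is proved in Section 2. Location and scale families are treated in Section 3. Section 4 gives exact limits and asymptotically minimax estimators for the selected hazard rates. Section 5 compares risk values, and Section 6 concludes.

## 2 A General Minimaxity Result

We make two assumptions.

**(A1)** The $P_\theta$ have jointly measurable densities with respect to a $\sigma$-finite measure on a Euclidean space. The action space is compact metric. The loss $L(\theta,d)\in[0,\infty]$ is jointly measurable and lower semicontinuous in $d$.

**(A2)** The score $S=s(X)$ has a continuous distribution under each $P_\theta$, and $\inf_\theta P_\theta(S>t)=0$ for every real $t$.

For a real estimand, compactness is obtained by allowing the estimates $\pm\infty$. The last condition says that a population can be arbitrarily uncompetitive. Nuisance parameters and nonparametric models are allowed.

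Consider a single population with prior $G$, and denote its posterior risk by
$$v_G(x)=\min_d E_G[L(\theta,d)\mid X=x].$$
A measurable minimizer exists by Brown and Purves [2]. For $0<\alpha<1$, define
$$\rho(\alpha)=\sup\big\{E_G[v_G(X)\mid S>t]\;:\;G\text{ a prior},\ t\in\mathbb R,\ P_G(S>t)\ge\alpha\big\}. \tag{2.1}$$
For every $G$ and every $t\in[-\infty,\infty)$, we have
$$E_G[v_G(X);S>t]\le\rho(\alpha)\max\{P_G(S>t),\alpha\}. \tag{2.2}$$
Indeed, if $P_G(S>t)<\alpha$, we may lower $t$ until this probability equals $\alpha$. The case $t=-\infty$ follows by monotone convergence. It follows from (2.2) that
$$\rho(\alpha')\le(\alpha/\alpha')\,\rho(\alpha),\qquad 0<\alpha'\le\alpha. \tag{2.3}$$

We first quote a standard result.

**Lemma 2.1** (Le Cam [10]). *Consider an experiment dominated by a $\sigma$-finite measure $\mu$, with a compact metric action space. The convex set of randomized rules is compact in a topology for which*
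$$\delta\mapsto\iint g(x)\,\ell(a)\,\delta(x,da)\,\mu(dx)$$
*is lower semicontinuous whenever $g\ge0$ is integrable and $\ell\ge0$ is lower semicontinuous.*

The risk in (1.1) is a finite sum of such affine maps: take $g$ to be the joint density times the indicator that $\Pi_i$ is selected. Fan's minimax theorem [5] therefore shows that $R_{k,m}$ is the supremum of the Bayes risks over finitely supported priors. An unbounded loss is handled by truncating it and using compactness. The same holds for one population. So (2.2) with $t=-\infty$ shows that $\rho(\alpha)$ is at least the one-population minimax risk.

**Theorem 2.1.** *Under (A1) and (A2), for all $1\le m<k$,*
$$c_m\,\rho(m/k)\le R_{k,m}\le C_m\,\rho(m/k),$$
*where $c_m=\max\{e^{-1},\,1-2m^{-1/3}\}$ and $C_m=\min\{2,\,1+\sqrt{2/m}\}$.*

**Proof:** Put $\alpha=m/k$.

*Lower bound.* Fix $G$ and $t$ with $p=P_G(S>t)\ge\alpha$. Let $0<u\le\alpha$ and $\eta>0$, and choose $\theta_0$ with $P_{\theta_0}(S>t)\le\eta$. Declare each population *active*, independently, with probability $u/p$. Active populations receive independent parameters from $G$, and the others receive $\theta_0$. Revealing which populations are active can only reduce the Bayes risk. By independence, every estimate for an active $\Pi_i$ then has posterior risk at least $v_G(X_i)$.

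The population $\Pi_i$ is selected if $S_i>t$ and at most $m-1$ other scores exceed $t$. Each other score does so independently, with probability at most $u+\eta$. Let $U$ be the $m$th smallest of $k-1$ independent uniform variables on $(0,1)$. Then
$$R_{k,m}\ge\frac km\cdot\frac up\,E_G[v_G(X);S>t]\;P(U>u+\eta).$$
Letting $\eta\to0$ and taking the supremum over $G$ and $t$, we get
$$R_{k,m}\ge\frac u\alpha\,P(U>u)\,\rho(\alpha).$$

The variable $U$ has the Beta$(m,k-m)$ distribution, which is log-concave with mean $\alpha$ and variance at most $m/k^2$. By Grünbaum's inequality, a variable with a log-concave density exceeds its mean with probability at least $e^{-1}$ (see [13]). Hence $u=\alpha$ gives the constant $e^{-1}$. For $m\ge2$, the choice $u=(1-m^{-1/3})\alpha$ and Chebyshev's inequality give the constant $(1-m^{-1/3})^2\ge1-2m^{-1/3}$.

*Upper bound.* We may assume $\rho(\alpha)<\infty$. Fix a finitely supported prior on $\Theta^k$, under which the parameters may be dependent. It suffices to bound its Bayes risk. All probabilities below include this prior.

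Let $S_{(1)}>\cdots>S_{(k)}$ be the ordered scores, and set $S_{(j)}=-\infty$ for $j>k$. Fix an integer $r\ge1$ and draw $N$ uniformly from $\{m,\ldots,m+r-1\}$, independently of everything else. Let $T_i$ be the $N$th largest score among the populations other than $\Pi_i$, with $T_i=-\infty$ if $N\ge k$. Given the parameters, $T_i$ is independent of $X_i$. If $\Pi_i$ is among the top $N$, then $S_i>T_i=S_{(N+1)}$. Otherwise $S_i<T_i=S_{(N)}$.

Partition $[-\infty,\infty)$ into finitely many intervals $I=[t_I,t_I')$ so that $P_\theta(S\in I)\le\eta$ for each of the finitely many $\theta$ occurring in the prior. Define a measure on $\Theta$ by
$$\nu_I(\{\theta\})=\sum_{i=1}^kP(\theta_i=\theta,\ T_i\in I),$$
and write $|\nu_I|$ for its mass. Then $\sum_I|\nu_I|=k$. Intervals of mass zero are ignored. Let $\delta_I$ be the one-population Bayes rule for the prior $G_I=\nu_I/|\nu_I|$. We estimate a selected $\theta_i$ by $\delta_I(X_i)$, where $I$ is the interval containing $T_i$.

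A selected population with $T_i\in I$ has $S_i>t_I$. By conditional independence and (2.2), the Bayes risk $\mathcal B$ of this estimator satisfies
$$m\mathcal B\le\sum_I|\nu_I|\,E_{G_I}[v_{G_I};S>t_I]\le\rho(\alpha)\sum_I\max\big\{|\nu_I|P_{G_I}(S>t_I),\ \alpha|\nu_I|\big\}. \tag{2.4}$$

We bound the two terms in the maximum. Put $\pi_j(I)=P(S_{(j)}\in I)$. If $T_i\in I$ and $S_i>t_I$, then either $S_i>T_i$ or $S_i\in I$. Hence
$$|\nu_I|P_{G_I}(S>t_I)=\sum_iP(T_i\in I,\ S_i>t_I)\le\frac1r\sum_{j=m}^{m+r-1}j\,\pi_{j+1}(I)+\eta|\nu_I|.$$
Also,
$$|\nu_I|=\frac1r\sum_{j=m}^{m+r-1}\Big[\min(j,k)\,\pi_{j+1}(I)+(k-j)^+\pi_j(I)\Big]\le\frac kr\sum_{j=m}^{m+r}\pi_j(I),$$
because $\min(j,k)+(k-j-1)^+\le k$. Since $\alpha k=m$, both terms are at most
$$\frac1r\Big[m\,\pi_m(I)+\sum_{j=m}^{m+r-1}j\,\pi_{j+1}(I)\Big]+\eta|\nu_I|.$$
We substitute this in (2.4), sum over $I$ and let $\eta\to0$. This gives
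$$R_{k,m}\le\Big(1+\frac1r+\frac{r-1}{2m}\Big)\rho(\alpha).$$
The choices $r=1$ and $r=\lceil\sqrt{2m}\,\rceil$ yield $C_m$. ∎

Given the other samples and the event that $\Pi_i$ is selected, $X_i$ has a truncated distribution $P_{\theta_i}(\,\cdot\mid S>t)$. Let $\rho_0$ be the supremum over $t$ of the minimax risk for one observation from this truncated family, where $\theta$ ranges over the values with $P_\theta(S>t)>0$. This is the worst-case risk of the conditional approach. The next result shows that, over all numbers of populations, an unconditional procedure can gain at most a factor $e$.

**Corollary 2.1.** *For every $m$, $\ c_m\rho_0\le\sup_{k>m}R_{k,m}\le\rho_0$.*

**Proof:** Each quantity in (2.1) is a Bayes risk in a truncated family. Conversely, every finitely supported prior for a truncated family arises in this way: divide its weights by $P_\theta(S>t)$ and normalize. This correspondence between priors is discussed by Yekutieli [20]. Thus $\rho(\alpha)\uparrow\rho_0$ as $\alpha\downarrow0$, which gives the lower bound. For the upper bound, repeat the preceding proof with $r=1$, replacing (2.2) by $E_G[v_G;S>t]\le\rho_0P_G(S>t)$. ∎

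**Remark 2.1.** The constant $c_1=e^{-1}$ cannot be improved. Let $\theta$ consist of an integer $j\ge0$ and a bit, and let the score be uniform on $(-j,1-j)$. The sample reveals the bit unless the score lies in $(1-1/k,\,1-1/k+\eta)$, where $\eta<1/k$. The loss is $1$ for a wrong bit and $0$ otherwise. Then $\rho(1/k)\ge k\eta/2$. Guessing a hidden bit at random has risk at most
$$\tfrac12\max_{l\le k}\,l\eta(1-1/k+\eta)^{l-1}=\tfrac12k\eta(1-1/k+\eta)^{k-1}.$$
Now let $\eta\to0$ and then $k\to\infty$.

## 3 Some Results for Location and Scale Families

Let $X_i=\theta_i+\varepsilon_i$, $\theta_i\in\mathbb R$, with score $S_i=X_i$. The errors have a known density $f$, survival function $\bar F$ and finite variance $\tau^2$. Scale families are covered by taking logarithms, and selection of the smallest values by changing signs. Write
$$h=f/\bar F,\qquad H=-\ln\bar F,\qquad q(p)=\inf\{x:\bar F(x)\le p\}.$$

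In this section the loss is squared error, and the errors are centred so that $q(1/2)=0$. Then $E|\varepsilon_1|\le\tau$ and $E\varepsilon_1^2\le2\tau^2$. The one-population minimax risk is $\tau^2$ (Girshick and Savage [7]), so
$$\rho(\alpha)\ge\tau^2\quad\text{for all }\alpha. \tag{3.1}$$

Let $T=X_{(m+1)}$ be the largest unselected observation. Let $J$ be drawn uniformly from the selected indices, so that the risk in (1.1) equals $E\,L(\theta_J,\delta_J)$. The following lemma is a form of the conditional pivot of [1, 11].

**Lemma 3.1.** *For every $\underline\theta$, the variable $V=H(X_J-\theta_J)-H(T-\theta_J)$ is standard exponential.*

**Proof:** Condition on $J=i$ and on the other observations, which then determine $T$. The error $\varepsilon_i$ has its original distribution truncated to $(T-\theta_i,\infty)$. So $\bar F(\varepsilon_i)/\bar F(T-\theta_i)$ is uniform on $(0,1)$. ∎

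Suppose now that $h$ is nondecreasing on $\{\bar F>0\}$, as it is for every log-concave density. Put $\alpha=m/k$, $a=q(\alpha/2)$ and
$$\omega=\sup_{\alpha/2\le p\le1/2}\big(q(p^2)-q(p)\big),\qquad\lambda=\sup\{y-x:\ 0\le x\le y\le a,\ h(y)\le2h(x)\}.$$

**Lemma 3.2.** *If $h$ is nondecreasing, then $1/h(0)\le7\tau$, $\ \lambda\le4\omega$ and $\omega\le2\lambda+7\tau$.*

**Proof:** The negative half-line has probability $1/2$, and $f\le h(0)$ there. Hence $2\tau^2\ge E\varepsilon_1^2\ge1/(24h(0)^2)$, which gives the first inequality.

Next, let $0\le x<y\le a$ with $h(y)\le2h(x)$. Put $z=(x+y)/2$ and $z'=q(\bar F(z)^2)$. Then $z'-z\le\omega$ and $H(z')=2H(z)$. If $z'>y$, then $y-x\le2\omega$. Otherwise,
$$h(x)\,\frac{y-x}2\le H(z)=H(z')-H(z)\le2h(x)\,\omega.$$
In either case $y-x\le4\omega$.

Finally, let $0\le z\le x\le a$. If $x-z>j\lambda$ for an integer $j\ge0$, then $h(z)\le2^{-j}h(x)$. Integrating over $z$ gives $H(x)\le\ln2+2\lambda h(x)$. Therefore
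$$q(\bar F(x)^2)-x\le H(x)/h(x)\le2\lambda+1/h(0).\qquad∎$$

Define $b(z)=\sup\{x\in[0,a]:h(x)\le z\}$, with $\sup\emptyset=0$. For a selected population we propose
$$\delta_i=X_i-b\Big(\frac1{X_i-T}\Big). \tag{3.2}$$
The correction is the point at which the hazard rate of the error equals the reciprocal of the winning margin. The cap at $a$ plays the same role as in the hybrid method of [1].

**Theorem 3.1.** *If $h$ is nondecreasing, then for all $1\le m<k$,*
$$R_{k,m}\asymp\tau^2+\omega^2.$$
*The constants do not depend on $f$, $k$ or $m$. The estimator (3.2) attains this order.*

**Proof:** By Lemma 3.2, we may replace $\omega$ by $\lambda$.

*Upper bound.* If $b(z)<x<y<b(2z)$, then $h(y)\le2z<2h(x)$. Hence
$$0\le b(2z)-b(z)\le\lambda. \tag{3.3}$$
Write $\varepsilon=\varepsilon_J$, $u=T-\theta_J$ and $\Delta=\varepsilon-u=X_J-T$. Let $[x]$ denote the point of $[0,a]$ nearest to $x$. Since $V=\int_u^\varepsilon h$, we have
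$$h(u)\le V/\Delta\le h(\varepsilon),\qquad[\varepsilon]-[u]\le V/h(0).$$
The first pair of inequalities gives $b(V/\Delta)\ge[u]$ and $b(V/(2\Delta))\le[\varepsilon]$. By (3.3),
$$|b(V/\Delta)-[\varepsilon]|\le\lambda+V/h(0),\qquad|b(1/\Delta)-b(V/\Delta)|\le\lambda(1+|\log_2V|).$$
As $\delta_J-\theta_J=\varepsilon-b(1/\Delta)$, we obtain
$$|\delta_J-\theta_J|\le\varepsilon^-+(\varepsilon-a)^++V/h(0)+\lambda(2+|\log_2V|).$$

Truncation from below makes the error stochastically larger, so $E(\varepsilon^-)^2\le2\tau^2$. Since $\bar F(a+x)\le(\alpha/2)e^{-h(0)x}$ for $x\ge0$,
$$E\big((\varepsilon-a)^+\big)^2\le\frac km\,E\big((\varepsilon_1-a)^+\big)^2\le h(0)^{-2}.$$
Lemmas 3.1 and 3.2 now bound the risk by an absolute multiple of $\tau^2+\lambda^2$.

*Lower bound.* Take $0\le x<y\le a$ with $h(y)\le2h(x)$, and put $w=y-x$. By Theorem 2.1 and (3.1), it suffices to bound $w^2$ by an absolute multiple of $\rho(\alpha)$. If $w\le2/h(0)$, then $w\le14\tau$ and (3.1) applies. So assume $w>2/h(0)$, which implies $1/h(x)<w/2$.

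Let $G$ put mass proportional to $1/\bar F(u)$ at $\theta=-u$, for the two values $u=x$ and $u=x+w/2$. Then $P_G(X>0)\ge\alpha/2$, and the two values are equally likely given $X>0$. For $0<z<1/h(x)$, both conditional densities of $X$ satisfy
$$h(u+z)\exp\Big(-\int_u^{u+z}h\Big)\ge e^{-2}h(x).$$
Their minimum therefore has integral at least $e^{-2}$. The squared errors of any estimate at the two parameter values sum to at least $w^2/8$. Hence $\rho(\alpha/2)\ge w^2/(16e^2)$, and (2.3) gives $\rho(\alpha)\ge w^2/(32e^2)$. ∎

When all parameters are equal, the error of a selected observation is typically near $q(m/(2k))$. The next theorem needs no shape restriction. It shows that, in the worst case, no estimator reduces this error by more than an iterated logarithm.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every error density with finite variance and $q(1/2)=0$,*
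$$\sqrt{R_{k,m}}\ge c\,\frac{q(m/(2k))}{\ln\big(2+\ln(k/m)\big)}.$$

**Proof:** Let $z>0$ satisfy $p=\bar F(z)>0$ and $\bar F(2z)\le p/2$. Put $K=\ln(1/p)$. We first show that, for an absolute constant $C$,
$$z\le C\sqrt{\rho(p)}\,\ln(2+K). \tag{3.4}$$
Assume $\rho(p)<\infty$ and put $D=\sqrt{12\rho(p)}$. By (3.1), $D\ge\tau$.

Let $\theta=-u$, where $u$ has density proportional to $1/\bar F(u)$ on $[-2z,z]$. Then $P(X>0)\ge p$. Given $X>0$, the pair $(u,X)$ has density
$$\frac1{3z}\,\frac{f(u+x)}{\bar F(u)},\qquad-2z\le u\le z,\quad x>0.$$
By (2.1) and Chebyshev's inequality, the Bayes estimate $\hat u(X)$ is within $D$ of $u$ with conditional probability at least $11/12$. Separating $x\le2z$ from $x>2z$, we get
$$\frac{11z}4\le\int_0^{2z}\psi(x)\,dx+\int_{-2z}^z\frac{\bar F(u+2z)}{\bar F(u)}\,du. \tag{3.5}$$
Here $\psi(x)$ is the integral of $f(u+x)/\bar F(u)$ over those $u\in[-2z,z]$ with $|u-\hat u(x)|\le D$. In the last integral of (3.5), the range $u\le0$ contributes at most $2E\varepsilon_1^+\le2\tau$. The range $u>0$ contributes at most $z/2$.

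For any interval $[u_0,u_1]\subset[-2z,z]$ of length at most $x$,
$$\int_{u_0}^{u_1}\frac{f(u+x)}{\bar F(u)}\,du\le\frac{\bar F(u_0+x)}{\bar F(u_1)}\le1.$$
It follows that $\psi(x)\le1+2D/x$. We also have $\psi(x)\le1+K$. Indeed, the range $u>z-x$ contributes at most $1$. On the remaining range the integrand is at most $h(u+x)$, whose integral is at most $H(z)=K$. Consequently,
$$\int_0^{2z}\psi(x)\,dx\le2z+2D\big(1+\ln^+(zK/D)\big).$$
Now (3.5) yields $z/D\le16+8\ln^+(Kz/D)$, which implies (3.4).

Next, put $\alpha=m/k$ and $a=q(\alpha/2)>0$. Let $j\ge0$ be the least integer with $\bar F(2^{j+1}a)\le\bar F(2^ja)/2$. It exists because the variance is finite. For $z=2^ja$ we have $p\ge2^{-j-1}\alpha$, so $\rho(p)\le2^{j+1}\rho(\alpha)$ by (2.3). Then (3.4) gives
$$a\le C\,2^{(1-j)/2}\sqrt{\rho(\alpha)}\,\ln\big(3+j+\ln(1/\alpha)\big)\le C'\sqrt{\rho(\alpha)}\,\ln\big(2+\ln(1/\alpha)\big)$$
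with an absolute constant $C'$. The result follows from Theorem 2.1. ∎

**Corollary 3.1.** *(i) For any error density, $\sup_kR_{k,1}<\infty$ implies that $\bar F(x)\le\exp(-e^{cx})$ for some $c>0$ and all large $x$.*

*(ii) If $h$ is nondecreasing, then $\sup_kR_{k,1}<\infty$ if and only if there is a constant $w$ with $\bar F(x+w)\le\bar F(x)^2$ for all $x\ge0$.*

**Proof:** In (i), Theorem 3.2 gives $q(1/(2k))\le C\ln\ln k$ for some $C$ and all large $k$. Take $k=\lfloor\exp(e^{x/C})\rfloor$. The condition in (ii) says that $q(p^2)-q(p)\le w$ for all $p\le1/2$, so Theorem 3.1 applies. ∎

In the next section we find exact limits for tails on this doubly exponential boundary.

## 4 Asymptotically Minimax Estimators of the Selected Hazard Rates

We keep the location model, without centring the errors. The loss is now $\ell(d-\theta)$, where $\ell:[-\infty,\infty]\to[0,\infty]$ is lower semicontinuous and bowl-shaped. That is, $\ell$ is nonincreasing on $[-\infty,0]$ and nondecreasing on $[0,\infty]$. For $\beta>0$ and a standard exponential variable $V$, put
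$$\xi=\beta^{-1}\ln V,\qquad R^*=\min_{-\infty\le c\le\infty}E\,\ell(\xi-c).$$

**Theorem 4.1.** *Suppose that $h$ is finite and positive on $\mathbb R$, that $h(x)e^{-\beta x}$ is nondecreasing, and that $h(x+y)/h(x)\to e^{\beta y}$ as $x\to\infty$ for every $y$. Then, for every $m$,*
$$\sup_{k>m}R_{k,m}=\lim_{k\to\infty}R_{k,m}=R^*.$$
*If $c$ attains $R^*$, then the estimator defined by*
$$H(X_i-\delta_i)-H(T-\delta_i)=e^{\beta c} \tag{4.1}$$
*has risk at most $R^*$ for all $k$ and $\underline\theta$. Here $\delta_i=\mp\infty$ if $c=\pm\infty$.*

**Proof:** *Upper bound.* The case of infinite $c$ is immediate, so let $c$ be finite. Put
$$\Phi(\theta)=\beta^{-1}\ln\int_T^{X_J}h(x-\theta)\,dx.$$
This function is continuous, and $\Phi(\theta)+\theta$ is nonincreasing by assumption. So $\Phi$ is a decreasing bijection of $\mathbb R$ whose difference quotients are at most $-1$. We have $\Phi(\delta_J)=c$, and $\Phi(\theta_J)=\xi$ with $V$ as in Lemma 3.1. Hence $\delta_J-\theta_J$ lies between $0$ and $\xi-c$. The loss is therefore at most $\ell(\xi-c)$.

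*Lower bound.* The factor $e^{-1}$ in Theorem 2.1 arose because several populations may exceed the threshold. We remove it by placing these populations at widely separated scales.

Fix $B>0$, $M>2B$ and $A>0$, and replace $\ell$ by $\ell_B=\min(\ell,B)$. Independently for each $i$, let $\Pi_i$ be active with $\theta_i=-A-y_i$ according to the sub-probability density
$$\frac1{k\sqrt M\,\bar F(A+y)},\qquad0\le y\le M.$$
Its mass is at most $1$ for large $k$. An inactive population receives a parameter $\theta_0$ with $\bar F(-\theta_0)\le k^{-2}$. With probability at least $1-1/k$, no inactive population has a positive observation. We again reveal which populations are active.

The number of active populations with $X_i>0$ is Binomial$(k,\sqrt M/k)$. For these populations, put $W_i=\beta^{-1}\ln(h(A)X_i)$. Given their indices, the pairs $(y_i,W_i)$ are independent of each other and of the remaining data. Their common density is
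$$\frac{\beta x}M\,h(A+y+x)\exp\Big(-\int_{A+y}^{A+y+x}h\Big),\qquad x=\frac{e^{\beta w}}{h(A)}.$$
As $A\to\infty$, we have $x\to0$. By monotonicity of $h$ and the limit assumption, this density converges pointwise to $M^{-1}g(w+y)$, where $g$ is the density of $\xi$. By Scheffé's theorem, it converges in total variation.

Let $k\to\infty$ and then $A\to\infty$. Since $\ell_B$ is bounded, $\liminf_kR_{k,m}$ is at least the Bayes risk of the following problem. There is a Poisson$(\sqrt M)$ number of independent pairs, with $y_i$ uniform on $[0,M]$ and $W_i=\xi_i-y_i$. Here $\xi_i$ is an independent copy of $\xi$. One observes the $W_i$ and estimates $-y_i$ for the $m$ largest. The loss is zero if there are fewer than $m$ pairs.

Given $W_i=w$, the variable $\xi_i$ has density proportional to $g$ on $[w,w+M]$. If $B-M\le w\le-B$, this interval contains $[-B,B]$, and the posterior risk is at least
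$$r_B=\min_{-\infty\le c\le\infty}E\big[\ell_B(\xi-c);\,|\xi|\le B\big].$$
The expected number of $W_i$ outside $[B-M,-B]$ is
$$\frac1{\sqrt M}\int_0^M\big[P(\xi>y-B)+P(\xi<y+B-M)\big]\,dy\le\frac{2(B+E|\xi|)}{\sqrt M}.$$
As $M\to\infty$, this tends to $0$, while the probability of at least $m$ pairs tends to $1$. Thus $\liminf_kR_{k,m}\ge r_B$.

The functions minimized in $r_B$ are lower semicontinuous on the compact set $[-\infty,\infty]$, by Fatou's lemma. They increase to $E\,\ell(\xi-c)$ as $B\to\infty$. Hence $r_B\uparrow R^*$. ∎

**Remark 4.1.** The estimator (4.1) is a conditional quantile estimator of the kind used in [1]. The new assertion is its unconditional asymptotic minimaxity among all estimators. The comparison of slopes is in the spirit of Lehmann [12]. Extreme value laws also mark a boundary in Di Tillio et al. [4], who compare selected and random samples from a population with one common parameter.

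We return to exponential populations. By sufficiency, we may take $X_i=\ln Y_i$ and $\theta_i=-\ln\sigma_i$. The error is $\ln Z$, where $Z$ is gamma with shape $n$ and scale $1$. Let $\bar G_n$ be the survival function of $Z$. Then
$$h(x)e^{-x}=\Big(\int_0^\infty(1+te^{-x})^{n-1}e^{-t}\,dt\Big)^{-1},$$
which is nondecreasing with limit $1$. So Theorem 4.1 applies with $\beta=1$ and gives the following result.

**Corollary 4.1.** *Let the loss for a selected hazard rate be $\Lambda(d/\sigma)$, where $\Lambda\ge0$ is lower semicontinuous on $[0,\infty]$, nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty]$. For all $n\ge1$ and $m\ge1$,*
$$\sup_{k>m}R_{k,m}=\lim_{k\to\infty}R_{k,m}=\min_{0\le c\le\infty}E\,\Lambda(c/V).$$
*For a minimizing $c$, the estimator $d_i$ defined by*
$$\bar G_n(d_iY_i)=e^{-c}\,\bar G_n(d_iY_{(m+1)}) \tag{4.2}$$
*has risk at most this value for all $k$ and all hazard rates. Here $d_i=c$ if $c$ is $0$ or $\infty$.*

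The limit is the minimax risk for one exponential lifetime. It does not depend on $n$.

**Remark 4.2.** For the entropy loss $\Lambda(z)=z-\ln z-1$ the limit is infinite, since $E(1/V)=\infty$. Hence the maximum risk $\Psi(n)-\ln(n-1)$ claimed in the proof of Theorem 3.1 of [9] is not attained by any estimator when $k$ is large. Here $\Psi$ is the digamma function.

The next result describes the passage from $n$ observations to one.

**Corollary 4.2.** *Under the loss $(\ln(d/\sigma))^2$, for all $n\ge1$ and $1\le m<k$,*
$$R_{k,m}\asymp\min\Big\{1,\ \frac{\ln(2k/m)}n\Big\}.$$

**Proof:** Put $K=\ln(2k/m)$. We have $\tau^2=\Psi'(n)\asymp1/n$. The quantity $\omega$ does not depend on centring, so by Theorem 3.1 it suffices to show that $\omega\asymp\min\{1,\sqrt{K/n}\}$.

Since $h(x+\ln2)\ge2h(x)$, we have $H(x+\ln2)\ge2H(x)$, and so $\omega\le\ln2$. Chernoff's bound gives $P(\ln Z>\ln n+x)\le e^{-nx^2/2}$ for $x>0$. Hence $q(e^{-2K})\le\ln n+2\sqrt{K/n}$. Also $q(1/2)\ge\Psi(n)-\tau\ge\ln n-1/n-\tau$. These inequalities give the upper bound on $\omega$.

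For the lower bound, put $\phi(z)=h(\ln z)$. Integration by parts gives $\phi(z)=E(Z\mid Z>z)-n$. The mean residual life of $Z$ is nonincreasing, so $\phi'\le1$. Moreover, $z\le n+\phi(z)$ and $\phi(0+)=0$. Therefore
$$H(\ln z)=\int_0^z\frac{\phi(t)}t\,dt\ge\int_0^{\phi(z)}\frac s{n+s}\,ds\ge\frac{\phi(z)^2}{2(n+\phi(z))}.$$
It follows that $h\le\sqrt{2nH}+2H$. Between $q(e^{-K})$ and $q(e^{-2K})$, the function $H$ rises from $K$ to $2K$. Hence $\omega\ge K/(2\sqrt{nK}+4K)$. ∎

## 5 Numerical Comparisons

All entries below are computed from the preceding results, with $m=1$. Table 5.1 compares the minimax risk for one exponential population with the limit in Corollary 4.1, at the sample sizes used in [9]. The second and third losses are the usual quadratic and Stein losses for the mean life $1/\sigma$. Euler's constant is denoted by $\gamma$.

**Table 5.1: Minimax risks for exponential populations**

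| Loss | One population | $n=5$ | $n=8$ | $k\to\infty$, any $n$ | $c$ in (4.2) |
|---|---|---|---|---|---|
| $(\ln(d/\sigma))^2$ | $\Psi'(n)$ | 0.2213 | 0.1331 | $\pi^2/6=1.6449$ | $e^{-\gamma}$ |
| $(\sigma/d-1)^2$ | $1/(n+1)$ | 0.1667 | 0.1111 | $1/2$ | $2$ |
| $\sigma/d-\ln(\sigma/d)-1$ | $\ln n-\Psi(n)$ | 0.1033 | 0.0638 | $\gamma=0.5772$ | $1$ |
| $(d/\sigma-1)^2$ | $1/(n-1)$ | 0.2500 | 0.1429 | $1$ | $0$ |
| $d/\sigma-\ln(d/\sigma)-1$ | $\Psi(n)-\ln(n-1)$ | 0.1198 | 0.0697 | $\infty$ | none |

Table 5.2 gives orders as $k\to\infty$ for fixed families with increasing hazard rate. The loss is squared error, on the logarithmic scale for scale parameters. The constants here may depend on the family.

**Table 5.2: Squared selection bias and minimax risk**

| Family | $q(1/(2k))^2$ | $R_{k,1}$ |
|---|---|---|
| Laplace, logistic or exponential location | $(\ln k)^2$ | $(\ln k)^2$ |
| Gamma scale, smallest selected | $(\ln k)^2$ | $(\ln k)^2$ |
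| Normal mean | $\ln k$ | $\ln k$ |
| Upper tail $\exp(-e^{x^s})$, $0<s<1$ | $(\ln\ln k)^{2/s}$ | $(\ln\ln k)^{2/s-2}$ |
| Gamma or Weibull scale, largest selected | $(\ln\ln k)^2$ | $1$ |

We note the following points.

(i) In the first three rows of Table 5.2, correcting for selection can improve the worst-case risk only by a constant factor. In the last two rows it gains the full factor permitted by Theorem 3.2, so that theorem is sharp in order.

(ii) On the logarithmic scale, the hazard rate of the apparently best exponential population can be estimated with bounded risk. That of the apparently worst cannot.

(iii) Under the loss $(d/\sigma-1)^2$, the constant estimate $0$ is asymptotically minimax. With many populations, the first three losses of Table 5.1 are more informative criteria than the last two.

## 6 Conclusion

We have reduced minimax estimation after selection to a problem about one truncated population. The reduction holds up to universal constants for every $k$ and $m$, and it becomes exact as $m\to\infty$. It gives the order of the minimax risk for all location families with increasing hazard rate. It also shows that bounded risk requires a doubly exponential tail. For exponential populations, selection from arbitrarily many competitors leaves the accuracy of exactly one lifetime, and the estimator (4.2) guarantees that accuracy.

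We have not determined the exact minimax risk for finite $k$, or the best upper constant in Theorem 2.1. The priors used in Theorem 4.1 require very large $k$, so for moderate $k$ the limits in Table 5.1 should be read as upper bounds.
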